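# THE SAMPLE COMPLEXITY OF VALUE-AT-RISK SELECTION UNDER A CVAR CONSTRAINT WHEN THE ARMS ARE PORTFOLIOS OF COMMON ASSETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A constraint on Conditional Value-at-Risk (CVaR) determines a loss threshold, the Value-at-Risk (VaR), and a probability level. Hepworth, Atkinson, and Szechtman select the portfolio with the best threshold or level by treating portfolios as unrelated arms. We determine how much can be saved when the arms are long-only portfolios of the same $d$ possibly dependent assets, and only the sampled portfolio's loss is observed. We keep their assumptions: bounded losses, means below the constraint, and densities bounded below. For the VaR, their sum over inverse squared gaps is unavoidable even with two assets, provided the gaps are small. For fixed $d$ and small $\varepsilon$ and $\delta$, finding an $\varepsilon$-optimal portfolio with confidence $1-\delta$ takes $\Theta(\varepsilon^{-(d+1)}\log(1/\delta))$ samples in the worst case, which is the cost of grid search. If densities are also bounded above by a large enough constant, the exponent is $d$, up to logarithms. No procedure is polynomial in both $d$ and $1/\varepsilon$, although such procedures exist for the level.

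## 1 INTRODUCTION

In best-arm identification an agent samples several alternatives in sequence until it can name the best one with a prescribed confidence. Elimination algorithms such as those of (Even-Dar, Mannor, and Mansour 2006) pay separately for each arm. For unrelated arms this is necessary; see (Mannor and Tsitsiklis 2004) and (Kaufmann, Cappé, and Garivier 2016) for means, and (Agrawal, Koolen, and Juneja 2021) for VaR and CVaR at a fixed level. Structure can make selection far cheaper, as with linear means (Soare, Lazaric, and Munos 2014) or the CVaR of a convex loss (Cardoso and Xu 2019).

Our starting point is (Hepworth, Atkinson, and Szechtman 2017), where the CVaR is a given number $C$. An arm with loss $Y$ is scored by the root $k$ of

$$E[Y\mid Y>k]=C, \tag{1}$$

or by the level $P(Y\le k)$. For $S$ arms with gaps $\Delta_s$, the leading term of their bound is, for either score, a constant times

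$$\log(S/\delta)\sum_{s\ne s^*}\Delta_s^{-2}. \tag{2}$$

Their motivating arms are portfolios, and portfolios of common assets are strongly related. With bounded losses, the loss distributions of an arbitrarily small open set of portfolios determine those of all the others. One might therefore hope to replace the number of arms in (2) by a function of the number of assets. The lower bounds above do not exclude this, since they rely on changing some arms freely while leaving the rest fixed.

Under the assumptions of that paper, we show that this hope fails for the root.

- For small gaps and $\delta\le1/S$, the order of (2) cannot be improved in the worst case, even for portfolios of two assets (Theorem 1).
- For fixed $d$, selection among all long-only portfolios has minimax cost of order $\varepsilon^{-(d+1)}\log(1/\delta)$. A fixed, sufficiently large upper bound on the densities saves a factor $1/\varepsilon$, up to logarithms, and no more (Theorem 2).
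- At an accuracy of order $1/d$, the cost is exponential in $d$ (Theorem 3).

For the level, known results on convex optimization give a cost polynomial in $d$ and nearly quadratic in $1/\varepsilon$. Thus two problems that have the same form of bound for unrelated arms differ exponentially for portfolios.

The closest lower bound we know is that of (Chen, Han, and Wang 2021). They show that, for a non-polynomial reward with binary feedback, subsets of a fixed size behave like separate arms. Their hardness comes from having many assets, and their constants depend on the subset size in an unknown way. Here the loss is observed exactly, two assets suffice, and the constants in Theorem 3 are uniform. Upper bounds of grid-search type for fixed-level quantiles of a black-box loss appear in (Torossian, Garivier, and Picheny 2019). Lower bounds for Lipschitz bandits (Bubeck, Munos, Stoltz, and Szepesvári 2011) plant a bump in an otherwise arbitrary objective. Our main task is to produce such a bump with losses that are *linear* in the decision, without revealing it elsewhere in the loss distribution. The construction is related to the null functions of the interior problem of tomography (Natterer 1986).

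Section 2 treats the root and Section 3 the level. Section 4 concludes, and the proofs are in the appendices.

## 2 SELECTING THE PORTFOLIO WITH THE BEST VALUE-AT-RISK

Let $X=(X_1,\ldots,X_d)$, $d\ge2$, be the asset losses. The arms are the points of $\mathscr W=\{w\ge0:\sum_iw_i=1\}$, and arm $w$ has loss $X_w=w\cdot X$. Distances are measured in the $\ell_1$ norm $\|\cdot\|$. For $M\le\infty$, let $\mathscr P_M$ be the set of laws of $X$ that satisfy the following for every $w\in\mathscr W$.

A1. $C-E[X_w]\ge\gamma>0$.

A2. $X\in(a,b)^d$, where $-\infty<a<C<b<\infty$.

A3. $X_w$ has a density $f_w$ with $0<\zeta\le f_w\le M$ on $(a,b)$.

For $M=\infty$ these are the assumptions of (Hepworth, Atkinson, and Szechtman 2017), imposed on each portfolio.

We choose units so that $b-a=1$, and assume $\zeta<1$ and $a+\zeta/2<C-\gamma$. Otherwise the class is empty or every portfolio is uniformly distributed. We can then fix a bounded density $f_*$ on $(a,b)$ with $\inf f_*>\zeta$ and mean below $C-\gamma$. Let $k_0$ be its root and $M_0=2\sup f_*$. **Throughout, $M_0\le M\le\infty$ and $0<\delta\le1/8$.** Positive constants $c,K$ depend only on $a,b,C,\gamma,\zeta$ and may change from line to line. Constants $c_d,K_d$ may also depend on $d$.

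The root $k_w$ of (1) is the unique zero in $(a,b)$ of

$$g_w(t)=E[(X_w-C)I(X_w>t)].$$

At each step a procedure chooses any $w\in\mathscr W$, using past observations and its own randomness, and observes $X_w$ for a fresh copy of $X$. After an almost surely finite number $N$ of steps it returns a portfolio. It knows all the parameters of the class. We state the results for the largest root, and the proofs cover the smallest root as well.

Consider first a finite menu $w_1,\ldots,w_S$. Call a procedure *$\delta$-correct* if it returns the menu portfolio with the largest root with probability at least $1-\delta$, under every law in $\mathscr P_M$ for which that portfolio is unique. It may sample outside the menu.

**Theorem 1** Let the menu have pairwise distances at least $\rho\in(0,1]$. Let $x\in\mathbb R^S$ satisfy $\|x\|\le c_d\rho$ and have a unique largest coordinate $x_{s^*}$, and put $\Delta_s=x_{s^*}-x_s$. There is a law in $\mathscr P_M$ with $k_{w_s}=k_0+x_s$ for all $s$, under which every $\delta$-correct procedure has

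$$E[N]\ge c_d\min\{1,M\rho\}\log(1/\delta)\sum_{s\ne s^*}\Delta_s^{-2}.$$

For $M=\infty$ and $\delta\le1/S$ this matches (2), with a constant independent of $S$. For example, $S$ equally spaced portfolios of two assets, with all gaps equal to $\Delta\le c/S$, can require order $S\Delta^{-2}\log(1/\delta)$ samples. This range of $\Delta$ is the largest possible up to a constant, because $k_w$ is Lipschitz in $w$ (Lemma 5.1).

Now let all of $\mathscr W$ compete. Call $w$ *$\varepsilon$-optimal* if $k_w\ge\max_{w'}k_{w'}-\varepsilon$. Let $N^*_M(\varepsilon,\delta)$ be the infimum of $\sup_{P\in\mathscr P_M}E_P[N]$ over procedures that return an $\varepsilon$-optimal portfolio with probability at least $1-\delta$ under every $P\in\mathscr P_M$.

**Theorem 2** For $0<\varepsilon\le c_d$,

$$c_d\,\varepsilon^{-d}\min\{M,\varepsilon^{-1}\}\le\frac{N^*_M(\varepsilon,\delta)}{\log(1/\delta)}\le K_d\,\varepsilon^{-d}\min\{M\log^{4d}(1/\varepsilon),\varepsilon^{-1}\}.$$

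In particular, for fixed $d$, $N^*_\infty(\varepsilon,\delta)=\Theta(\varepsilon^{-(d+1)}\log(1/\delta))$.

The next result has constants that do not depend on the number of assets.

**Theorem 3** For all $d\ge2$ and $0<\varepsilon\le c$,

$$c\binom{\lfloor c/\varepsilon\rfloor+d-1}{d-1}\le\frac{N^*_M(\varepsilon,\delta)}{\log(1/\delta)}\le K\binom{\lceil K\varepsilon^{-1}\log(1/\varepsilon)\rceil+d-1}{d-1}^{6}.$$

At $\varepsilon=c/d$ the lower bound is at least $c2^{d-1}$. For fixed $\varepsilon$ the cost is polynomial in $d$, with a degree between the orders $\varepsilon^{-1}$ and $\varepsilon^{-1}\log(1/\varepsilon)$.

The lower bounds in Theorems 1 and 2 combine three devices. An exponential common factor makes all the roots exactly equal. A perturbation then moves the roots near one portfolio, while leaving every portfolio's density almost unchanged in a short window around the root. Finally, a loss common to all assets places extra mass just outside the window. This mass hides the perturbation without reducing the sensitivity of the root. An upper bound on the densities limits the third device, which explains the two exponents.

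### 2.1 Algorithm

For $M=\infty$, median elimination on a grid attains Theorem 2. For finite $M$ it pays to share samples between portfolios. Algorithm 1 does this by the multilevel method for parametric integrals (Heinrich 2001).

Put $\ell=\log(1/\varepsilon)$ and $h_j=2^{-j}$, and let $j_*$ be the first $j$ with $h_j\le\varepsilon/(2\sqrt\ell)$. With $\Phi$ the standard normal distribution function, define

$$\varphi_{t,j}(y)=(y-C)\Phi\!\left(\frac{y-t}{h_j}\right),\qquad \Psi_{t,0}=\varphi_{t,0},\qquad\Psi_{t,j}=\varphi_{t,j}-\varphi_{t,j-1}\quad(j\ge1).$$

Let $\psi=\zeta(b-C)^2/2$ and $\mathscr T=\{a,a+\varepsilon,a+2\varepsilon,\ldots\}\cap[a,C-\psi/2]$.

**Algorithm 1** Multilevel VaR Selection

1. For each $j=0,\ldots,j_*$, cover $\mathscr W$ by at most $K_dh_j^{1-d}$ closed cells of diameter at most $h_j$. Assign each portfolio to one cell containing it.
2. In each cell choose the interpolation nodes of Lemma 5.5 for degree $\lceil3\ell\rceil+1$. Sample each node $\lceil K_dMh_j\varepsilon^{-2}\ell^{2d+1}\log(1/\delta)\rceil$ times.
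3. For each $t\in\mathscr T$, interpolate the sample means of $\Psi_{t,j}$ within each cell. Let $\hat g_w(t)$ be the sum over $j$ of the interpolants at $w$.
4. Let $\hat k_w$ be the first $t\in\mathscr T$ with $\hat g_w(t)\ge0$, or $C$ if there is none. Return a maximizer of $\hat k_w$.

Appendix C shows that the output is $6\varepsilon$-optimal with probability at least $1-\delta$.

## 3 SELECTING THE PORTFOLIO WITH THE BEST CVAR LEVEL

Let $\alpha_w=P(X_w\le k_w)$. Then $1-\alpha_w$ is the buffered probability of exceedance, which has a convex representation (Mafusalov and Uryasev 2018). The following consequence of known results is included for comparison, with no attempt to optimize its exponents.

**Proposition 1** Let $0<\varepsilon\le1/2$. Under every law in $\mathscr P_\infty$, a portfolio whose level is within $\varepsilon$ of the largest can be found with probability at least $1-\delta$ from

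$$Kd^{19}\varepsilon^{-2}\log^{15}(d/\varepsilon)\log^2(1/\delta)$$

samples. For the smallest level, $Kd\varepsilon^{-2}\log(1/\delta)$ samples suffice.

Already for two assets, then, the level costs at most $\varepsilon^{-2}$ up to logarithms, while the root costs $\varepsilon^{-3}$.

## 4 CONCLUDING REMARKS

For a fixed number of assets, and under the original assumptions, knowing that the arms are portfolios improves the worst-case cost of VaR selection over grid elimination by at most a constant factor. An upper bound on the densities permits a real saving, whose exponent Theorem 2 identifies.

Two gaps remain: the logarithms for finite $M$ in Theorem 2, and a factor of order $\log(1/\varepsilon)$ in the degree in Theorem 3. Our hard instances have dependent assets, which with positive probability all incur the same loss. We make no claim about independent assets, or about a simulator that reveals the whole vector $X$.

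## 5 APPENDICES

### A. Preliminary Lemmas

**Lemma 5.1** Let $c_0=\zeta\psi/2$. Under A1–A3:

(i) $a<k_w\le C-\psi$, and $g_w$ is nondecreasing on $(-\infty,C]$.

(ii) $g_w(k_w+\varepsilon)\ge c_0\varepsilon$ and $g_w(k_w-\varepsilon)\le-c_0\varepsilon$ for $0<\varepsilon\le\min\{\gamma,\psi/2\}$.

(iii) $|k_w-k_{w'}|\le K\|w-w'\|$.

*Proof.* Parts (i) and (ii) follow the analysis of (Hepworth, Atkinson, and Szechtman 2017). We have $g_w'(t)=(C-t)f_w(t)$ almost everywhere, $g_w\le-\gamma$ on $(-\infty,a]$, and $g_w>0$ on $[C,b)$. So the root is unique and lies in $(a,C)$. Moreover,

$$\psi\le E(X_w-C)_+=E[(C-X_w)I(k_w<X_w\le C)]\le C-k_w.$$

This proves (i). Part (ii) holds because $g_w'\ge c_0$ on $(a,C-\psi/2)$, and $g_w\le-\gamma\le-c_0\varepsilon$ to the left of $a$.

For (iii), put $\eta=\|w-w'\|$, so that $|X_w-X_{w'}|\le\eta$. The identity $g_w(t)=E(X_w-t)_+-(C-t)P(X_w>t)$ gives $g_{w'}(t+\eta)\ge g_w(t)-2\eta$ whenever $t+\eta\le C$. For small $\eta$, taking $t=k_w+3\eta/c_0$ yields $k_{w'}\le k_w+(1+3/c_0)\eta$. Exchange $w$ and $w'$ for the reverse bound, and subdivide the segment between them for general $\eta$. ∎

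Write $\mathrm{KL}_w(P,P')$ for the Kullback–Leibler divergence between the laws of $X_w$ under $P$ and $P'$. It is at most $\int(f-f')^2/f'$, where $f$ and $f'$ are the two densities. The next lemma is the change-of-measure argument of (Kaufmann, Cappé, and Garivier 2016).

**Lemma 5.2** Let $P,P_1,\ldots,P_S\in\mathscr P_M$, and let $\beta_s\ge0$ satisfy $\sum_s\beta_s\mathrm{KL}_w(P,P_s)\le1$ for every $w$. Suppose that events $\mathscr E_s$, determined by a procedure's output, satisfy $P(\mathscr E_s)\le1/2$ and $P_s(\mathscr E_s)\ge1-\delta$. Then $E_P[N]\ge\frac16\log(1/\delta)\sum_s\beta_s$.

*Proof.* Let $W_i$ be the $i$th portfolio sampled. Apply the chain rule to the history up to time $\min\{N,n\}$, apply data processing to $\mathscr E_s\cap\{N\le n\}$, and let $n\to\infty$. With $\mathrm{kl}$ the Bernoulli divergence, this gives

$$E_P\sum_{i=1}^N\mathrm{KL}_{W_i}(P,P_s)\ge\mathrm{kl}\big(P(\mathscr E_s),P_s(\mathscr E_s)\big)\ge\tfrac12\log(1/\delta)-\log2\ge\tfrac16\log(1/\delta).$$

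Multiply by $\beta_s$ and sum. ∎

For all the lower bounds, translate the losses so that $k_0=0$, and fix $r>0$ with $a<-3r$ and $3r<C$. Put $D=d-1$ and use the coordinates

$$X=z\mathbf 1+(u,0),\qquad X_w=z+\theta\cdot u,\qquad\theta=(w_1,\ldots,w_D).$$

Let $E_u$ denote the average over $u\in[-r,r]^D$. On this cube $|\theta\cdot u|\le r$. Let $\Lambda$ be the product of the uniform law of $u$ and Lebesgue measure for $z\in[-2r,2r]$. If $\phi(u,z)$ vanishes for $|z|>2r$, adding the signed measure $\phi\Lambda$ to a law changes $f_w$ and $g_w$ by

$$\Pi_w\phi(y)=E_u\,\phi(u,y-\theta\cdot u)\qquad\text{and}\qquad G_w\phi(t)=\int_t^b(y-C)\Pi_w\phi(y)\,dy.$$

**Lemma 5.3** There is a constant $\lambda>0$, independent of $d$ and $M$, with the following property. Let $p$ vanish outside $[-r,r]$, with $0\le p\le M$ and $\int p\le1$. Then there is a law $P_0$ under which $k_w=0$ for every $w$. Moreover, whenever $|\phi|\le\lambda$ and $\int\phi\,d\Lambda=0$, the law $P_0+\phi\Lambda$ belongs to $\mathscr P_M$ and satisfies

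$$\zeta+\lambda p\le f_w\le\tfrac34M_0+\lambda p\quad\text{on }(a,b). \tag{3}$$

*Proof.* Let $P_*$, $R$ and $U$ be the measures on the diagonal $\{u=0\}$ whose densities in $z$ are $f_*$, $p$, and the uniform density on $(C,b)$. Set

$$P_0=(1-\nu)P_*+\lambda e^{1-z/C}\Lambda+\lambda R+\lambda_1U,$$

where $\nu$ is the total mass of the last three terms. For $|v|\le r$,

$$\int_{-v}^{2r}(z+v-C)e^{-z/C}dz=-C(2r+v)e^{-2r/C}.$$

This is affine in $v$, and $v=\theta\cdot u$ has mean zero. Hence the second term of $P_0$ makes the same contribution to $g_w(0)$ for every $w$. So does the third, and both contributions lie in $[-K\lambda,0]$. The first term contributes zero and the last contributes $\lambda_1(b-C)/2$. Some $\lambda_1\in[0,K\lambda]$ therefore makes $g_w(0)=0$ for all $w$, and then $\nu\le K\lambda$.

On the support of $\Lambda$ we have $1\le e^{1-z/C}\le e^2$ and $X\in[-3r,3r]^d$. Thus, for small $\lambda$, $P_0+\phi\Lambda$ is a probability law on $(a,b)^d$ that dominates $(1-\nu)P_*+\lambda R$. The strict inequalities in the choice of $f_*$ then give A1 and the lower bound in (3).

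Every projection of $\Lambda$ has density at most one, so $f_w\le M_0/2+K\lambda+\lambda p$. For small $\lambda\le1/4$ this gives the upper bound in (3), which is at most $M$. ∎

By (3), on any subinterval of $[-r,r]$ where $p=0$, these laws satisfy

$$\sigma_0\le g_w'\le\sigma_1,\qquad\text{where }\sigma_0=\zeta C/2,\quad\sigma_1=M_0. \tag{4}$$

### B. Proof of Theorem 1

In Appendices B and C, constants may depend on $d$. We begin with the perturbation.

**Lemma 5.4** There are $c_1>0$, even Schwartz functions $A$ on $\mathbb R^D$ and $B$ on $\mathbb R$, and a function $q$ on $[-r,r]^D\times\mathbb R$ such that:

(i) $|A|\le A(0)=1$, $B=1$ on $[-c_1,c_1]$, and $\int B=0$.

(ii) $q(u,z)$ is odd in $z$, and $\sup_{u,z}(1+|z|)^j|q(u,z)|<\infty$ for every $j$.

(iii) $E_u\,q(u,y-\theta\cdot u)=-A(\theta)B'(y)$ for all $\theta\in\mathbb R^D$ and $y\in\mathbb R$.

*Proof.* We first make $B$ constant near zero and free of low frequencies, using a contraction of the kind in (Donoho and Stark 1989). Let $\kappa$ be a real, even Schwartz function whose Fourier transform equals one on $[-1,1]$. Put $c_1=1/(8\sup|\kappa|)$. Let $\chi$ be a smooth even function with values in $[0,1]$, equal to one on $[-c_1,c_1]$ and supported in $[-2c_1,2c_1]$.

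On even continuous functions supported in $[-2c_1,2c_1]$, the map $F\mapsto\chi\,(1+\kappa*F)$ contracts the supremum norm by a factor $1/2$. Its fixed point $F$ is smooth. The even Schwartz function $B=F-\kappa*F$ equals one on $[-c_1,c_1]$, and its Fourier transform vanishes on $[-1,1]$. Hence $\int B=0$ and

$$-B'(y)=\int_1^\infty\beta(t)\sin(ty)\,dt,$$

where $\beta$ is a Schwartz function that vanishes on $[-1,1]$.

Take a smooth even probability density $\xi$ supported in $[-r,r]^D$, and define

$$A(\theta)=\int\xi(u)\cos(\theta\cdot u)\,du,\qquad q(u,z)=(2r)^D\int_1^\infty\beta(t)\,t^D\xi(tu)\sin(tz)\,dt.$$

Each derivative in $t$ of $\beta(t)t^D\xi(tu)$ vanishes at $t=1$ and decays rapidly, uniformly over the cube. Repeated integration by parts gives (ii). For $t\ge1$, the function $u\mapsto\xi(tu)$ is supported in the cube, so evenness gives

$$\int_{[-r,r]^D}t^D\xi(tu)\sin(ty-t\theta\cdot u)\,du=A(\theta)\sin(ty).$$

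Fubini's theorem now gives (iii). ∎

**Step 1: one perturbation for each portfolio.** Let $h=\rho/L$, where the constant $L\ge1$ is fixed at the end of this step. Until then, no constant depends on $L$. Take $L$ large enough that the window $J=[-c_1h,c_1h]$ lies in $[-r,r]$. With $\theta_s$ the first $D$ coordinates of $w_s$, define

$$\phi_s(u,z)=\frac1{Ch}\,q\!\left(u,\frac{z+\theta_s\cdot u}{h}\right)I(|z+\theta_s\cdot u|\le r),\qquad A_s(w)=A\!\left(\frac{\theta-\theta_s}{h}\right).$$

Then $\phi_s$ vanishes for $|z|>2r$, $|\phi_s|\le K/h$, and $\int\phi_s\,d\Lambda=0$ by oddness. By Lemma 5.4(ii), removing the indicator changes $\phi_s$ by at most $Kh^d$. Lemma 5.4(iii) therefore gives, uniformly in $w$ and $y$,

$$\Pi_w\phi_s(y)=-\frac{A_s(w)}{Ch}B'(y/h)+O(h^d). \tag{5}$$

For $|y|>r$ the main term is itself $O(h^d)$. On $J$ it vanishes. Since $B(0)=1$ and $\int_0^\infty B=0$, we have $\int_0^\infty(y-C)B'(y/h)\,dy=Ch$. Consequently,

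$$\Gamma_s(w,t):=-G_w\phi_s(t)=A_s(w)+O(h^d)\qquad\text{for all }t\in J. \tag{6}$$

By separation, $S\le K\rho^{-D}$, so $Sh^d\le K/L$. For $i\ge0$, at most $K2^{iD}$ menu points lie at distance between $2^{i-1}\rho$ and $2^i\rho$ from a given $w$. Each of them has $|A_s(w)|\le K(2^iL)^{-d}$. Summing over $i$ gives

$$\sum_{s:\|w-w_s\|\ge\rho/2}|A_s(w)|\le K/L,\qquad\text{and hence}\qquad\sum_sA_s(w)^2\le K. \tag{7}$$

Put $\iota=\sigma_0/(8\sigma_1)\le1/8$. By (6), (7) and the symmetry $A_s(w_j)=A_j(w_s)$, we can fix $L$ so that, for all $s$ and all $t\in J$,

$$|\Gamma_s(w_s,t)-1|\le\iota,\qquad|\Gamma_s(w,t)|\le\iota\ \text{ if }\|w-w_s\|\ge\rho/2,\qquad\sum_{j\ne s}\sup_{t\in J}|\Gamma_s(w_j,t)|\le\iota. \tag{8}$$

**Step 2: hiding the perturbations.** Let $\mu=\min\{1,Mh\}$. Apply Lemma 5.3 with

$$p(y)=\frac{c_2\mu}{h}|B'(y/h)|\,I(|y|\le r),\qquad c_2=\frac1{\sup|B'|+\int|B'|}.$$

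For $\eta\in\mathbb R^S$, put $P_\eta=P_0+(\sum_s\eta_s\phi_s)\Lambda$. Call $\eta$ *admissible* if $\|\eta\|\le c_3h$. For a small constant $c_3$, admissibility implies $P_\eta\in\mathscr P_M$.

Let $e_s$ be the $s$th unit vector. If $\eta$ and $\eta+\tau e_s$ are admissible, then (3) and (5) give, with $0/0=0$,

$$\mathrm{KL}_w(P_\eta,P_{\eta+\tau e_s})\le K\tau^2\left(\frac{A_s(w)^2}{h^2}\int_{-r}^r\frac{B'(y/h)^2}{p(y)}\,dy+h^{2d}\right)\le K\tau^2\left(\frac{A_s(w)^2}{\mu}+h^{2d}\right).$$

By (7), for any nonzero increments $\tau_s$ that preserve admissibility,

$$\sum_s\tau_s^{-2}\,\mathrm{KL}_w(P_\eta,P_{\eta+\tau_se_s})\le K/\mu\qquad\text{for every }w. \tag{9}$$

**Step 3: moving the roots.** Write $g_w^\eta$ for $g_w$ under $P_\eta$. For $t\in J$,

$$g_w^\eta(t)=g_w^0(t)-\sum_s\eta_s\Gamma_s(w,t). \tag{10}$$

Since $p=0$ on $J$, the slope bounds (4) hold there. Also $|g_w^\eta(0)|\le K\|\eta\|$. After decreasing $c_3$, every root therefore lies in $J$ for every admissible $\eta$.

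Let $k$ and $k'$ be the roots of $w$ under admissible $\eta$ and $\eta+\tau e_s$. By (10), $g_w^\eta(k')-g_w^\eta(k)=\tau\Gamma_s(w,k')$. Hence $k'-k=\tau\Gamma_s(w,k')/\sigma$ for some $\sigma\in[\sigma_0,\sigma_1]$. For $\tau=8\sigma_1\Delta$ with $\Delta>0$, (8) gives

$$k'-k\ge7\Delta\ \text{ if }w=w_s,\qquad|k'-k|\le\Delta\ \text{ if }\|w-w_s\|\ge\rho/2. \tag{11}$$

For $\tau=-8\sigma_1\Delta$, the first inequality becomes $k'-k\le-7\Delta$ and the second is unchanged.

**Step 4: the prescribed gaps.** If $\|x\|\le c\rho$ with $c$ small, then every $x_j$ lies in $J$. By (10), the requirements $k_{w_j}=x_j$ form the linear system

$$\sum_s\Gamma_s(w_j,x_j)\eta_s=g^0_{w_j}(x_j),\qquad j=1,\ldots,S.$$

By (8), its matrix is within $1/4$ of the identity in the $\ell_1$ operator norm. Its right side has norm at most $\sigma_1\|x\|$. So it has a solution with $\|\eta\|\le2\sigma_1\|x\|$.

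Since $\Delta_s\le\|x\|$, both $\eta$ and $\eta+8\sigma_1\Delta_se_s$ are admissible when $c$ is small. For $s\ne s^*$, (11) shows that $w_s$ is the unique best menu portfolio under the second of these. A $\delta$-correct procedure returns $w_s$ with probability at least $1-\delta$ under that law, and at most $\delta$ under $P_\eta$.

By (9), Lemma 5.2 applies with $\beta_s=c\mu\Delta_s^{-2}$. As $\mu\ge\min\{1,M\rho\}/L$, the theorem follows. For the smallest root, measure the gaps from the smallest coordinate of $x$ and use negative increments. ∎

### C. Proof of Theorem 2

**Lower bound.** Take $\rho=K\varepsilon$, with $K$ large enough that $8\sigma_1\varepsilon\le c_3h$. Choose a $\rho$-separated menu with $S\ge c\varepsilon^{-D}$ points. Let $\mathscr E_s$ be the event that the output is at distance less than $\rho/2$ from $w_s$.

All roots are zero under $P_0$. By (11), $\mathscr E_s$ must therefore have probability at least $1-\delta$ under $P_{8\sigma_1\varepsilon e_s}$. These events are disjoint, so at most one has probability above $1/2$ under $P_0$. Lemma 5.2 and (9) give

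$$E_{P_0}[N]\ge c(S-1)\mu\varepsilon^{-2}\log(1/\delta)\ge c\,\varepsilon^{-d}\min\{M,\varepsilon^{-1}\}\log(1/\delta).$$

Negative increments again handle the smallest root. The upper bounds below use two-sided estimates, so they apply in both directions.

**Upper bound by elimination.** By Lemma 5.1(iii), there is a fixed grid of $S\le K\varepsilon^{-D}$ portfolios that always contains an $\varepsilon/2$-optimal one. For a single portfolio, let $\bar g$ be the empirical version of $g_w$ from $n$ samples, and put $\bar k=\inf\{t\ge a:\bar g(t)\ge0\}$. The function $\bar g$ is nondecreasing up to $C$. Lemma 5.1(ii) and Hoeffding's inequality give $P(|\bar k-k_w|>v)\le2e^{-cnv^2}$ for $0<v\le c$.

We now use median elimination (Even-Dar, Mannor, and Mansour 2006). In round $j\ge1$, let $\varepsilon_j=(3/4)^j\varepsilon/6$ and $\delta_j=2^{-j}\delta$. With fresh samples, estimate each surviving root to within $\varepsilon_j/2$ with failure probability at most $\delta_j/3$. Keep the better half, rounded up.

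The best surviving root falls by more than $\varepsilon_j$ only if its own estimate fails or at least half of the estimates fail. By Markov's inequality this has probability at most $\delta_j$. Since $\sum_j\varepsilon_j=\varepsilon/2$, the last survivor is $\varepsilon$-optimal with probability at least $1-\delta$. The cost is at most

$$K\sum_jS2^{-j}\varepsilon_j^{-2}\log(1/\delta_j)\le K\varepsilon^{-(d+1)}\log(1/\delta).$$

**Upper bound by Algorithm 1.** We need two classical facts, on Fekete nodes and on approximation of analytic functions.

**Lemma 5.5** (i) For a nonempty compact subset of $\mathscr W$ and a degree $m$, there are $n\le\binom{m+D}{D}$ nodes $v_i$ in the set and polynomials $L_i$ with $|L_i|\le1$ on the set, such that $F=\sum_iF(v_i)L_i$ there for every polynomial $F$ of degree at most $m$.

(ii) For $x_0\in\mathbb R$, $R>0$ and $0<v\le1$, the degree-$m$ Chebyshev truncation of $\Phi(x_0+Rx)$ has error at most $4v^{-1}e^{R^2v^2}(1+v)^{-m}$ on $[-1,1]$.

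*Proof.* For (i), take a basis of the restricted polynomials, and choose the nodes to maximize the absolute determinant of its evaluations. Cramer's rule gives $|L_i|\le1$.

For (ii), a function that is analytic and bounded by $V$ in the Bernstein ellipse with parameter $1+v$ has truncation error at most $2Vv^{-1}(1+v)^{-m}$ (Trefethen 2013, Theorem 8.2). Imaginary parts in that ellipse are at most $v$ in absolute value, and $|\Phi(x+iy)|\le1+|y|e^{y^2/2}\le2e^{y^2}$. ∎

We claim that it suffices to obtain

$$|\hat g_w(t)-E\varphi_{t,j_*}(X_w)|\le c_0\varepsilon/4\qquad\text{for all }w\in\mathscr W,\ t\in\mathscr T. \tag{12}$$

For a standard normal $Z$, we have $E\varphi_{t,j_*}(X_w)=Eg_w(t+h_{j_*}Z)$ and $P(|h_{j_*}Z|>\varepsilon)\le2\varepsilon^2$. Also $|g_w|\le1$. By Lemma 5.1, for $t\in\mathscr T$ this expectation is at most $-c_0\varepsilon/2$ if $t\le k_w-2\varepsilon$, and at least $c_0\varepsilon/2$ if $t\ge k_w+2\varepsilon$. So (12) implies $|\hat k_w-k_w|\le3\varepsilon$ for every $w$, and the output is $6\varepsilon$-optimal. This reduction needs $\varepsilon$ only to be below a constant independent of $d$.

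To prove (12), put $m=\lceil3\ell\rceil$, and fix a level-$j$ cell and a point $w_0$ in it. For each value of $X$, the quantity $(X_w-X_{w_0})/h_j$ is affine in $w$ and lies in $[-1,1]$ on the cell. Apply Lemma 5.5(ii) with $R\le1$ and $v=1$, multiply by $X_w-C$, and take expectations. This shows that $E\Psi_{t,j}(X_w)$ is within $22\cdot2^{-m}\le22\varepsilon^2$ of a polynomial in $w$ of degree at most $m+1$ on the cell.

Each cell has at most $K\ell^D$ nodes, and there are at most $K\ell$ levels. If every sample mean has error at most $\tau$, Lemma 5.5(i) bounds the error in (12) by $K\ell^d(\tau+\varepsilon^2)$. It is thus enough to take $\tau=c\varepsilon\ell^{-d}$.

We have $|\Psi_{t,j}|\le1$ on $(a,b)$. For $j\ge1$,

$$E\Psi_{t,j}(X_w)^2\le M\int\big(\Phi(y/h_j)-\Phi(y/(2h_j))\big)^2dy\le KMh_j,$$

and the final bound also holds for $j=0$. There are at most $\varepsilon^{-K}$ sample means. By Bernstein's inequality, all have error at most $\tau$ with probability at least $1-\delta$ once each level-$j$ node has

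$$K(Mh_j\tau^{-2}+\tau^{-1})\,\ell\log(1/\delta)$$

samples. Since $\tau\le Kh_j$, Algorithm 1 draws enough. Its total cost is at most

$$K\sum_{j=0}^{j_*}h_j^{-D}\ell^D\cdot Mh_j\varepsilon^{-2}\ell^{2d+1}\log(1/\delta)\le KM\varepsilon^{-d}\ell^{4d}\log(1/\delta),$$

because $h_{j_*}>\varepsilon/(4\sqrt\ell)$. Replacing $\varepsilon$ by $\varepsilon/6$ finishes the proof. ∎

### D. Proof of Theorem 3

No constant in this appendix depends on $d$.

**Lower bound.** Take $P_0$ from Lemma 5.3 with $p=0$, so that (4) holds on $[-r,r]$. Let

$$m=\left\lfloor\frac{\lambda Cr}{2\pi\sigma_1\varepsilon}\right\rfloor,\qquad\omega=\frac{\pi m}{r}.$$

For each nonzero $n\in\mathbb Z_{\ge0}^D$ with $\|n\|\le m$, put

$$\phi_n(u,z)=\lambda\sin(\omega z+\pi n\cdot u/r)\,I(|z|\le2r),\qquad P_n=P_0+\phi_n\Lambda\in\mathscr P_M.$$

Consider the portfolio with $\theta=n/m$, and write $v=\theta\cdot u$. Under $P_n$,

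$$g_w(0)=\lambda E_u\int_0^{2r+v}(y-C)\sin(\omega y)\,dy=\lambda E_u\left[\frac{\sin\omega v}{\omega^2}-\frac{(2r+v-C)\cos\omega v}{\omega}-\frac C\omega\right]=-\frac{\lambda C}{\omega}.$$

Here we used $2r\omega=2\pi m$, $E_u\cos\omega v=0$, and the symmetry of $v$. Thus $g_w(0)\le-2\sigma_1\varepsilon$, and (4) gives $k_w\ge2\varepsilon$. Every $\varepsilon$-optimal portfolio $w$ under $P_n$ therefore has $k_w\ge\varepsilon$, and so

$$|G_w\phi_n(0)|\ge\sigma_0\varepsilon. \tag{13}$$

We now use Bessel's inequality, as in lower bounds for statistical queries (Blum et al. 1994). The functions $e_n(u)=e^{i\pi n\cdot u/r}$ are orthonormal under $E_u$. For any $w$,

$$\Pi_w\phi_n(y)=\lambda\,\mathrm{Im}\,E_u\big[e_n(u)e^{i\omega(y-\theta\cdot u)}I(|y-\theta\cdot u|\le2r)\big],$$

$$G_w\phi_n(0)=\lambda\,\mathrm{Im}\,E_u[e_n(u)H(\theta\cdot u)],\qquad H(v)=\int_{-v}^{2r}(z+v-C)e^{i\omega z}dz.$$

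Integration by parts gives $|H(v)|\le3/\omega$ for $|v|\le r$. Hence

$$\sum_n\mathrm{KL}_w(P_0,P_n)\le\frac1\zeta\int_a^b\sum_n(\Pi_w\phi_n)^2\le\frac{\lambda^2}\zeta,\qquad\sum_n\big(G_w\phi_n(0)\big)^2\le\frac{9\lambda^2}{\omega^2}\le K\varepsilon^2.$$

By (13), each portfolio is $\varepsilon$-optimal for at most $K$ of the laws $P_n$. Let $\mathscr E_n$ be the event that the output is $\varepsilon$-optimal for $P_n$. Then $\sum_nP_0(\mathscr E_n)\le K$, so at most $2K$ of these events have $P_0$-probability above $1/2$.

Apply Lemma 5.2 to the remaining events, with $\beta_n=\zeta/\lambda^2$. There are at least $\binom{m+D}{D}-1-2K$ of them. For small $\varepsilon$ this is at least half of $\binom{m+D}{D}$, since that coefficient exceeds $m$. For the smallest root, replace $\phi_n$ by $-\phi_n$.

**Upper bound.** Apply Lemma 5.5(ii) with $x=y-t$, $x_0=0$, $R=1/h_{j_*}$, $v=\varepsilon/4$ and $m=\lceil32\ell/\varepsilon\rceil$. Then $R^2v^2\le\ell$, and the error is at most $16\varepsilon^{-2}e^{-m\varepsilon/8}\le16\varepsilon^2$. For each $t\in\mathscr T$ we obtain a known polynomial $Q_t$, of degree at most $m+1$, that is within $16\varepsilon^2$ of $\varphi_{t,j_*}$ on $(a,b)$. In particular $|Q_t|\le2$ there.

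The function $w\mapsto EQ_t(X_w)$ is exactly a polynomial of degree at most $m+1$. Put $n=\binom{m+1+D}{D}$, and take the at most $n$ nodes of Lemma 5.5(i) for the whole of $\mathscr W$. At each node, and for each $t$, estimate this function to within $c_0\varepsilon/(8n)$. Interpolation then gives (12) for small $\varepsilon$.

By Hoeffding's inequality, $Kn^3\varepsilon^{-2}\log(n/(\varepsilon\delta))$ samples suffice in total. Since $n\ge1/\varepsilon$, this is at most $Kn^6\log(1/\delta)$. Finally, replace $\varepsilon$ by $\varepsilon/6$. ∎

### E. Proof of Proposition 1

Define the convex function $V(v)=E(1+v\cdot(X-C\mathbf 1))_+$. For $\tau\ge0$,

$$V(\tau w)\ge E[(1+\tau(X_w-C))I(X_w>k_w)]=1-\alpha_w,$$

with equality at $\tau=1/(C-k_w)\le1/\psi$. Hence

$$1-\alpha_w=\min_{0\le\tau\le1/\psi}V(\tau w). \tag{14}$$

**Largest level.** By (14), it suffices to minimize $V$ to within $\varepsilon$ over $\{v\ge0:\|v\|\le1/\psi\}$. One sample from the portfolio $v/\|v\|$ reveals the convex loss $(1+v\cdot(X-C\mathbf 1))_+$, which lies in $[0,1+1/\psi]$. At $v=0$ the loss is known.

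Theorem 1 of (Bubeck, Eldan, and Lee 2016) concerns convex losses from a convex body in $\mathbb R^d$ to $[0,1]$, observed only at the points played. It gives regret at most $Kd^{9.5}\log^{7.5}(T)\sqrt T$ in $T$ rounds, with probability at least $1-1/T$. By the inequalities of Azuma and Jensen, the average point played minimizes $V$ to within $\varepsilon/2$ with probability at least $1/2$ when $T=\lceil Kd^{19}\varepsilon^{-2}\log^{15}(d/\varepsilon)\rceil$.

Repeat this $\lceil\log_2(2/\delta)\rceil$ times. Estimate $V$ to within $\varepsilon/4$ at each candidate from $K\varepsilon^{-2}\log(1/\delta)$ samples, and return the portfolio corresponding to the best one.

**Smallest level.** Let $e_i$ be the portfolio holding only asset $i$. Some positive multiple of any $w$ is a convex combination of the points $e_i/(C-k_{e_i})$. Convexity of $V$ gives $1-\alpha_w\le\max_i(1-\alpha_{e_i})$, so a single asset is optimal.

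For one asset, the empirical version of (14) has error at most $1/\psi$ times the uniform error of the empirical distribution function. The Dvoretzky–Kiefer–Wolfowitz inequality bounds the probability of an error above $v$ by $2e^{-2n\psi^2v^2}$. Median elimination over the $d$ assets, as in Appendix C, gives the stated cost. ∎

## REFERENCES

Agrawal, S., W. M. Koolen, and S. Juneja. 2021. "Optimal Best-Arm Identification Methods for Tail-Risk Measures". *Advances in Neural Information Processing Systems* 34.

Blum, A., M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. 1994. "Weakly Learning DNF and Characterizing Statistical Query Learning Using Fourier Analysis". *Proceedings of the 26th ACM Symposium on Theory of Computing*:253–262.

Bubeck, S., R. Eldan, and Y. T. Lee. 2016. "Kernel-Based Methods for Bandit Convex Optimization". *arXiv:1607.03084*.

Bubeck, S., R. Munos, G. Stoltz, and C. Szepesvári. 2011. "X-Armed Bandits". *Journal of Machine Learning Research* 12:1655–1695.

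Cardoso, A. R., and H. Xu. 2019. "Risk-Averse Stochastic Convex Bandit". *Proceedings of the 22nd International Conference on Artificial Intelligence and Statistics*.

Chen, X., Y. Han, and Y. Wang. 2021. "Adversarial Combinatorial Bandits with General Non-linear Reward Functions". *Proceedings of the 38th International Conference on Machine Learning*. arXiv:2101.01301.

Donoho, D. L., and P. B. Stark. 1989. "Uncertainty Principles and Signal Recovery". *SIAM Journal on Applied Mathematics* 49:906–931.

Even-Dar, E., S. Mannor, and Y. Mansour. 2006. "Action Elimination and Stopping Conditions for the Multi-Armed Bandit and Reinforcement Learning Problems". *Journal of Machine Learning Research* 7:1079–1105.

Heinrich, S. 2001. "Multilevel Monte Carlo Methods". In *Large-Scale Scientific Computing*, Lecture Notes in Computer Science 2179, 58–67. Springer.

Hepworth, A. J., M. P. Atkinson, and R. Szechtman. 2017. "A Sequential Elimination Approach to Value-at-Risk and Conditional Value-at-Risk Selection". *Proceedings of the 2017 Winter Simulation Conference*.

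Kaufmann, E., O. Cappé, and A. Garivier. 2016. "On the Complexity of Best-Arm Identification in Multi-Armed Bandit Models". *Journal of Machine Learning Research* 17 (1): 1–42.

Mafusalov, A., and S. Uryasev. 2018. "Buffered Probability of Exceedance: Mathematical Properties and Optimization". *SIAM Journal on Optimization* 28:1077–1103.

Mannor, S., and J. N. Tsitsiklis. 2004. "The Sample Complexity of Exploration in the Multi-Armed Bandit Problem". *Journal of Machine Learning Research* 5:623–648.

Natterer, F. 1986. *The Mathematics of Computerized Tomography*. Teubner and Wiley.

Soare, M., A. Lazaric, and R. Munos. 2014. "Best-Arm Identification in Linear Bandits". *Advances in Neural Information Processing Systems* 27.

Torossian, L., A. Garivier, and V. Picheny. 2019. "X-Armed Bandits: Optimizing Quantiles, CVaR and Other Risks". *Proceedings of the Asian Conference on Machine Learning*, PMLR 101. arXiv:1904.08205.

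Trefethen, L. N. 2013. *Approximation Theory and Approximation Practice*. SIAM.
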